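# Centralized Performance without Communication in Time-Varying Interference Networks: The Exponential Value of a Common Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies joint channel selection and power control by $K$ links that exchange no messages and observe only their own noisy rewards. The channel gains form an unknown, arbitrarily varying sequence, and the benchmark is the best centralized assignment in hindsight. Suppose that interference of strength $\delta$ makes the network strongly connected. We show that links sharing a random seed of logarithmic length achieve regret $\tilde O(\sqrt n/\delta)$ in $n$ trials, which is optimal in $n$ and $\delta$. Links with only private randomness achieve the same rate after a start-up time of order $(6/\delta)^{2\ell+3}$, where $\ell\le K$ is the length of the cycles along which interference returns to its source. Our main result is that an exponential start-up time is unavoidable. On a directed ring with constant cross gains, and direct gains that fluctuate by less than 3 dB, every strategy without a seed has linear regret for $2^{\Omega(K)}$ trials. With a seed, $\tilde O(K^3)$ trials suffice. For weakly coupled networks, the worst-case regret is $n^{1-\Theta(1/K)}$ without a seed and $\tilde O(n^{3/4})$ with one.

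**Index Terms.** Adversarial bandits, channel selection, common randomness, infrastructureless wireless network, power control.

## I. Introduction

### A. Bandit Games and Wireless Interference

In an infrastructureless network, each transmitter repeatedly chooses a channel and a power level and sees only the quality of its own link. Maghsudi and Stańczak [1] model this as an adversarial multi-player bandit game. Rewards depend on the signal-to-interference-plus-noise ratio (SINR), and gains vary arbitrarily. They design no-regret strategies aimed at correlated equilibrium, and in their simulations the rewards approach those of a centralized assignment.

The latter property is the one a network designer needs, and it does not follow from equilibrium. A link does not observe the harm it causes. If interference is not reciprocal, news of this harm can reach it only through a chain of other links, over gains that keep changing. We ask whether centralized performance is attainable under these conditions, and how long it takes.

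### B. Distributed Resource Allocation without Message Passing

For a fixed game with interdependent players, Marden, Young and Pao [2] give a payoff-based rule whose stochastically stable states maximize welfare. References [3] and [4] embed information in transmit powers, under statistical or static channel models. In [5], no-regret learning gives approximation guarantees for capacity under jamming. Reference [6] obtains near-optimal regret for distributed adversarial bandits, but its agents exchange messages.

The closest results concern the adversarial collision model, in which players on the same arm receive nothing. When collisions are announced, [7] obtains regret of order $n^{2/3}$. Bubeck, Li, Peres and Sellke [8] improve this to $\tilde O(\sqrt n)$ for two players. With neither collision information nor shared randomness, they obtain $\tilde O(n^{1-1/(2K)})$ for $K$ players; see also [9]. They ask whether the exponent must degrade with $K$, and observe that a proof would probably have to exploit the absence of shared randomness. Gan [10] recently showed that it does not degrade: square-root regret is achievable for every $K$.

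Collisions are mutual, and a positive reward proves that none occurred. SINR interference has neither property. It is weak, noisy and directed, and a change of gain can imitate it exactly.

### C. Our Contribution

- With a common seed, regret against the centralized optimum is $\tilde O(\sqrt n/\delta)$ on every $\delta$-connected network, and this is optimal (Theorem 1, Proposition 1).
- Without a seed, the same rate holds after a start-up time exponential in the return length $\ell$ (Theorem 2).
- An exponential start-up time is necessary, even if the links know the topology and have unlimited computing power (Theorem 3). To our knowledge, this is the first exponential separation between common and private randomness for multi-player bandits with an oblivious environment.
- The degradation of the regret exponent contemplated in [8], which does not occur for collisions, does occur in the SINR model (Corollary 2).

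Several of our tools have earlier sources. An environment that imitates a sender, and list decoding as a remedy, are classical for arbitrarily varying channels [11], [12]. Comparing a network with a tree goes back to Angluin [13]. Our codebook is a small-bias space [14], used to obtain a property akin to non-malleability [15]. The seed is shortened by the argument of Ahlswede [16] and Newman [17]. The learning rule combines exponential weights [18] with randomized telescoping sums [19]; random timing also plays a role in [8] and [20]. The central new step is to bound the information that crosses a tree of imitated links and to transfer this bound to a ring with feedback.

### D. Paper Structure

Section II defines regret and the two kinds of randomness. Section III describes the network. Sections IV and V give strategies with and without a seed. Section VI states the exponential lower bound, and Section VII concludes. The longer proofs are in the Appendix.

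## II. Multi-Player Multi-Armed Bandit Games

### A. Network Regret

There are $K\ge2$ players with $N$ actions each, and trials $t=0,\dots,n-1$ with $n\ge 2$. Let $\mathbf I_t$ be the joint action at trial $t$. Player $k$ observes only a reward $g_t^{(k)}\in[0,1]$. Given the past and $\mathbf I_t$, the rewards are independent, with means $G_t^{(k)}(\mathbf I_t)$. The functions $G_t^{(k)}$ are fixed before play and may depend on the description of the strategy.

A player can replace each reward by a coin flip with that bias. We therefore use binary rewards throughout.

**Definition 1.** Let $G_t=\frac1K\sum_kG_t^{(k)}$. The network regret is

$$R_n=\max_{\mathbf i}\sum_tG_t(\mathbf i)-\mathrm E\sum_tG_t(\mathbf I_t).$$

### B. Private and Common Randomness

In an *unseeded* strategy, the action of a player depends on its past rewards and its private random bits. In a *seeded* strategy, it may also depend on a random string that all players know and that is independent of the environment. The seed carries no information about the network.

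## III. Bandit-Theoretical Model of the Network

An action of link $k$ consists of one of $C$ channels, $c_k$, and one of $L\ge2$ power levels, $l_k$. Thus $N=CL$. As in [1],

$$G_t^{(k)}(\mathbf i)=\log_2\frac{l_k\,h_{kk,t,c_k}}{N_0+\sum_{q\ne k:\,c_q=c_k}l_q\,h_{qk,t,c_k}}-\alpha l_k, \tag{1}$$

where $h_{qk,t,c}$ is the gain from transmitter $q$ to receiver $k$. The gains are arbitrary subject to $G_t^{(k)}\in[0,1]$. Any other bounded range can be rescaled.

Receiver $k$ hears only transmitters in a set $\mathcal N_k$ of size at most $\Delta$. If nothing is known about the topology, take $\Delta=K-1$. The *local configuration* $z_k(\mathbf i)$ records the action of $k$, which members of $\mathcal N_k$ share its channel, and their powers. It determines (1) and takes at most $D$ values, where

$$D=CL(L+1)^\Delta.$$

We also write $\Lambda=\ln(KDn^3)$.

In a *probing trial* with signs $x\in\{\pm1\}^K$, each link picks a channel uniformly and independently. Link $q$ uses its lowest power if $x_q=1$ and its highest power otherwise. Let $f_t^{(k)}(x)$ be the resulting mean reward of link $k$. The *influence* of $q$ on $k\neq q$ is

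$$\iota_t(q,k)=2\,\mathrm E\big[x_qf_t^{(k)}(x)\big],\qquad x\text{ uniform}.$$

This is the average gain to $k$ when $q$ lowers its power.

**Definition 2.** Let $0<\delta\le1$. A network is *$\delta$-connected* if, for every interval of at least $\delta^{-2}$ trials, the pairs $(q,k)$ with average influence at least $\delta$ form a strongly connected digraph. This digraph may change with the interval.

The network has *return length* $\ell<K$ if all these digraphs contain a fixed strongly connected spanning digraph, the *backbone*, in which every arc lies on a cycle of length at most $\ell$. By convention, every $\delta$-connected network also has return length $K$.

A reciprocal backbone gives $\ell=2$. The links have a common clock and know their indices, the sets $\mathcal N_k$, and $K,n,\delta,\ell$. They know neither the gains nor the backbone.

**Example 1 (ring).** Let $\delta\le1/8$, $C=1$, $N_0=1$ and $\alpha=1-2\delta$. The powers are $l_k=1+u_k$ with $u_k\in\{0,1\}$. Link $k$ interferes only with link $k+1$ (modulo $K$), through a constant gain $h_k$ such that

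$$d_k:=\log_2\frac{1+2h_k}{1+h_k}\in\{\delta,3\delta\}.$$

Then (1) becomes

$$G_t^{(k)}=b_t^{(k)}+2\delta u_k-d_{k-1}u_{k-1}, \tag{2}$$

and any value of $b_t^{(k)}$ can be produced by the direct gain. The ring is $\delta$-connected. In every trial, the optimal assignment has $u_k=1$ exactly when $d_k=\delta$. Each link that errs adds $\delta/K$ to the regret.

**Remark 1.** In (2), high power is strictly dominant. Hence selfish no-regret play, including the strategies of [1], has linear network regret whenever some $d_k=3\delta$.

Connectivity cannot be dropped either. If the arc into link 1 is removed, its observations do not depend on $d_1$. Every strategy then has $R_n\ge\delta n/(2K)$ for one value of $d_1$.

## IV. Seeded Exponential-Weights Strategy

A seed lets the links broadcast through interference. Let $w_0=\lceil32\delta^{-2}\ln(2K^2n^2)\rceil$. One bit is sent in $K-1$ windows of $w_0$ probing trials each, as follows.

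Initially, the source is *flagged* if its bit is 1, and no other link is flagged. The seed supplies fresh uniform signs $\xi_{q,t}$. A flagged link $q$ plays $\xi_{q,t}$, and an unflagged link plays private uniform signs. Link $k$ becomes flagged if the window average of $\xi_{q,t}g_t^{(k)}$ is at least $\delta/4$ for some $q\ne k$. At the end, each link reads its flag as the bit.

Broadcasting costs reward, so statistics can be exchanged only rarely. With $m$ updates at fixed times, adversarial regret is $\Omega(n/\sqrt m)$ [21], which together with the cost of the updates leads to the rate $n^{2/3}$. We therefore exchange at random times and correct for staleness in expectation.

Let $\tau=2^J$ be the least power of two that is at least $\Lambda\sqrt{KDn}/\delta$. Put

$$\eta=\frac1{128\tau J},\qquad\gamma=8\eta KD\Lambda,\qquad t_j=2^j\lfloor t/2^j\rfloor .$$

Fix a distribution $\nu$ on joint actions that gives each local configuration of each link probability at least $1/(KD)$. For a distribution $p$, write $p^{(k)}(z)=p\{\mathbf i:z_k(\mathbf i)=z\}$.

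Link $k$ keeps an integer table $S_t^{(k)}(z)=\sum_{s<t}X_s^{(k)}(z)$. These tables define

$$\tilde g_t(\mathbf i)=\frac1K\sum_kX_t^{(k)}(z_k(\mathbf i)),\qquad p_t(\mathbf i)\propto\exp\Big(\eta\sum_{s<t}\tilde g_s(\mathbf i)\Big).$$

The seed supplies independent bits $Z_t$. If $\tau$ divides $t$, then $Z_t=1$. If $t$ is an odd multiple of $2^j$ with $j<J$, then $\Pr(Z_t=1)=2^j/\tau$. Define

$$\hat p_t=p_{t_J}+\sum_{j<J:\;t_j\ne t_{j+1}}\frac{\tau}{2^j}\,Z_{t_j}\,\big(p_{t_j}-p_{t_{j+1}}\big). \tag{3}$$

The entries of $\hat p_t$ sum to one. Let $\tilde p_t=\hat p_t$ if $\hat p_t\ge p_{t_J}/2$ entrywise, and $\tilde p_t=p_{t_J}$ otherwise. Finally, let $\pi_t=(1-\gamma)\tilde p_t+\gamma\nu$.

> **Algorithm 1: Seeded Exponential-Weights Strategy** (trial $t$)
>
> 1. If $Z_t=1$, append an exchange to a queue. In this exchange every link broadcasts $S_t^{(k)}$, and also $S_{t-2^j}^{(k)}$ if $t$ is an odd multiple of $2^j$ with $j<J$.
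> 2. If the queue is nonempty, spend the trial on its oldest exchange and set all $X_t^{(k)}(z)=0$.
> 3. Otherwise $t$ is a *data trial*, and every link can compute $\pi_t$. Draw $\mathbf I_t\sim\pi_t$ from the seed and play it.
> 4. After a data trial, link $k$ takes $z=z_k(\mathbf I_t)$ and rounds $g_t^{(k)}/\pi_t^{(k)}(z)$ randomly, without bias, to an adjacent integer $X_t^{(k)}(z)$. Its other entries are zero.

**Theorem 1.** *On every $\delta$-connected network, Algorithm 1 satisfies*

$$R_n=O\Big(\frac{\Lambda^3\sqrt{K^3Dn}}{\delta}\Big). \tag{4}$$

*The same bound is achievable with a seed of $O(\Lambda)$ bits.*

*Proof:* See Appendix B. ∎

**Proposition 1.** *Let $K=C=L=2$ and $\delta\le1/160$. Every seeded strategy has $R_n=\Omega(\min\{n,\sqrt n/\delta\})$ on some $\delta$-connected network of the form (1).*

*Proof:* See Appendix C. ∎

## V. Unseeded Echo Strategy

Without a seed, the environment knows the codebook and can imitate codewords. A receiver can then only produce a list of candidate messages. For a suitable codebook, however, all false candidates belong to a set that is fixed before play. A link that finds its own random name in a message can therefore trust that message.

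Put $Q=1+\lfloor32/\delta^2\rfloor$ and $P=Q^{\ell-1}$. A *name* is a nonzero string of $\beta$ bits. A *message* consists of a header name, up to $P$ further names called entries, and a seed field that may be blank. Messages are padded to a common length of $b$ bits.

A public codebook assigns to each message $m$ a vector $\chi(m)\in\{\pm1\}^w$. In a window of $w$ probing trials, every link plays the signs of its message. Link $k$ then *lists* all $m$ with

$$\frac1w\sum_t\chi_t(m)\,g_t^{(k)}\ge\frac\delta4 .$$

The values of $\beta$ and $w$ and the codebook are specified in Appendix D.

> **Algorithm 2: Unseeded Echo Strategy** (link $k$)
>
> 1. Draw a uniform name $r_k$ and set $A_k=\{r_k\}$. Link 1 also draws a seed $\sigma$.
> 2. In window $i=1,\dots,\ell-1$, send $(r_k,A_k,\text{blank})$. Add to $A_k$ the entries of every listed message that has at most $Q^{i-1}$ entries.
> 3. In each of $K-1$ further windows, send $(r_k,A_k)$ together with the seed, if one is held. If none is held, adopt a seed carried by a listed message whose entries include $r_k$.
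> 4. Run the short-seed version of Algorithm 1 in the remaining trials.

**Theorem 2.** *On every $\delta$-connected network with return length $\ell$, Algorithm 2 satisfies*

$$R_n=O\Big(\frac{\Lambda^3\sqrt{K^3Dn}}{\delta}+KD^3\Lambda\Big(\frac6\delta\Big)^{2\ell+3}\Big). \tag{5}$$

*Proof:* See Appendix D. ∎

For a fixed network class the regret is thus $\tilde O(\sqrt n)$. If $\Delta$ is bounded and the backbone is reciprocal, (5) is polynomial in $K$, $N$ and $1/\delta$.

## VI. The Cost of Private Randomness

The second term of (5) cannot be replaced by one that is subexponential in $\ell$.

**Theorem 3.** *Let $K\ge2$, $\delta\le1/8$ and $B=\lfloor1/(4\delta)\rfloor$. For every unseeded strategy there is a ring as in Example 1, with each direct gain varying by a factor of less than two, on which*

$$R_n\ge\frac\delta4\,\min\Big\{n,\Big\lfloor\frac{B^{\lfloor K/2\rfloor}}{32}\Big\rfloor\Big\}. \tag{6}$$

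*For strategies with a seed of $s$ bits, (6) holds with an additional factor $2^{-s}$.*

*Proof:* See Appendix E. ∎

In the proof, the direct gain of each link imitates $B-1$ copies of its predecessor, which run the same strategy. Each copy hears $B$ copies of its own predecessor, and so on. A link then has $B^j$ apparent ancestors at distance $j$, and its actions can carry little information about any one of them.

**Corollary 1.** *On rings with $\delta=1/8$, the least horizon at which $R_n/n<1/32$ can be guaranteed is $\tilde O(K^3)$ with a seed and $2^{\Theta(K)}$ without one.*

*Proof:* Here $D=6$ and $B=2$. Apply (4), (5) with $\ell=K$, and (6). ∎

Next consider weak coupling. Let $\mathfrak N_\delta$ be the class of $\delta$-connected networks with $C=1$ and $L=2$ in which the other links together can change the mean reward of a link by at most $3\delta$. Let $V_n$ be the supremum over $\delta$ of the minimax regret on $\mathfrak N_\delta$.

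**Corollary 2.** *Fix $K$. With a seed, $V_n=\tilde O(n^{3/4})$. Without a seed,*

$$\Omega\big(n^{1-1/\lfloor K/2\rfloor}\big)\le V_n\le\tilde O\big(n^{1-1/(2K+4)}\big).$$

*Proof:* Suppose each link runs Exp3 [18] on its own rewards. In expectation, it loses $O(\sqrt n)$ against its component of the optimal assignment, evaluated at the actual actions of the others. Hence $R_n\le3\delta n+O(\sqrt n)$ on $\mathfrak N_\delta$.

With a seed, use this bound for $\delta\le n^{-1/4}$ and (4) otherwise. Without a seed, use it for $\delta\le n^{-1/(2K+4)}$ and (5) otherwise.

For the lower bound, take $B=\lceil(32n)^{1/\lfloor K/2\rfloor}\rceil$ and $\delta=1/(4B)$. Rings belong to $\mathfrak N_\delta$, and (6) gives $R_n\ge n/(16B)$. ∎

## VII. Conclusion and Remarks

Links that see only their own rewards can match the best centralized assignment at the square-root rate on every $\delta$-connected network. When the number of interferers per link is bounded, either a short common seed or a reciprocal backbone makes the learning time polynomial in the number of links. With neither, it can be exponential.

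The upper bounds use (1) only through local configurations and influences, so they apply to other time-varying games with the same structure. Unlike [1], they assume synchronized, indexed links that follow a prescribed protocol. They bound regret and not computation. We have not optimized the dependence on $K$ and $D$. The constant in the exponent of the start-up time remains open: for small $\delta$, our bounds are roughly $\delta^{-K/2}$ and $\delta^{-2K}$.

## VIII. Appendix

### A. Some Auxiliary Results

We use the following standard facts [22], [23]. Information is measured in nats.

- **Hoeffding's inequality.** The average of $w$ independent variables, each with range of length $a$, deviates from its mean by $\epsilon$ or more with probability at most $2e^{-2w\epsilon^2/a^2}$.
- **Pinsker's inequality.** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- **Superadditivity.** If $U_1,\dots,U_M$ are independent, then $\sum_iI(U_i;Y)\le H(Y)$.
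- **Exponential weights.** If $0\le\eta\tilde g_t\le1$, then for every $\mathbf i$,

$$\sum_t\big(\tilde g_t(\mathbf i)-\langle p_t,\tilde g_t\rangle\big)\le\frac{K\ln N}\eta+\eta\sum_t\langle p_t,\tilde g_t^2\rangle. \tag{7}$$

**Lemma 1.** *Let $v_1,\dots,v_M$ be unit vectors with $|\langle v_i,v_j\rangle|\le\theta^2/2$ for $i\ne j$. If $\|y\|\le1$ and $|\langle y,v_i\rangle|\ge\theta$ for all $i$, then $M\le2/\theta^2$.*

*Proof:* For suitable signs, $M^2\theta^2\le\|\sum_i\pm v_i\|^2\le M+M^2\theta^2/2$. ∎

### B. Proof of Theorem 1

If $\tau>n$, then (4) holds for arbitrary play, so assume $\tau\le n$. Then $n\ge\Lambda^2KD$, whence $\tau\ge\Lambda^2KD$ and $\gamma\le1/2$. Also $1\le J\le\Lambda$. By construction,

$$\pi_t\ge\frac{p_{t_J}}4,\qquad X_t^{(k)}(z)\le\frac2{\pi_t^{(k)}(z)}\le X_{\max}:=\frac{2KD}\gamma=\frac1{4\eta\Lambda}. \tag{8}$$

*1) Broadcasts.* Given the past, the sign vectors played in a window are independent and uniform. The mean of $\xi_{q,t}g_t^{(k)}$ is $\iota_t(q,k)/2$ if $q$ is flagged and zero otherwise. By Hoeffding's inequality, with probability at least $1-1/n$, all window averages differ from their means by less than $\delta/4$.

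On this event no flag appears when the bit is 0. When the bit is 1, $\delta$-connectivity adds a flagged link in each window until all are flagged. At a cost of 1 in regret, we may therefore analyze the process in which every bit is delivered correctly.

Table entries are at most $nX_{\max}\le32n^2$, so one exchange takes $\kappa=O(K^2D\Lambda^2/\delta^2)$ trials. Call $[a\tau,(a+1)\tau)$, for an integer $a$, a *frame*. A frame requests at most $1+J/2$ exchanges in expectation. The number $M$ of non-data trials thus satisfies

$$\mathrm EM\le\kappa(2+J)n/\tau. \tag{9}$$

*2) Unbiasedness.* Let $\mathcal F_t$ be generated by the trials before $t$ and by $Z_t$. Then $\mathrm E[X_t^{(k)}(z_k(\mathbf i))\mid\mathcal F_t]$ equals $G_t^{(k)}(\mathbf i)$ in data trials and zero otherwise.

The bit $Z_{t_j}$ is independent of $p_{t_j}-p_{t_{j+1}}$, which depends only on earlier trials. When $t_j\ne t_{j+1}$, this bit has mean $2^j/\tau$. Hence (3) telescopes in expectation:

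$$\mathrm E\hat p_t=\mathrm Ep_t. \tag{10}$$

*3) Stability.* Since $e^y\le1+2y$ on $[0,1]$,

$$\mathrm E\big[e^{X_t^{(k)}(z)/X_{\max}}\mid\mathcal F_t\big]\le e^{2/X_{\max}}.$$

By Markov's inequality, the sum of $X_t^{(k)}(z)$ over a frame exceeds $2\tau+\Lambda X_{\max}$ with probability at most $e^{-\Lambda}$. Let $\mathcal E$ be the event that this happens for no frame, link or configuration. Then $\Pr(\mathcal E^c)\le n^{-2}$.

Work on $\mathcal E$, fix a frame, and let $\bar p$ be the value of $p_t$ at its start. Since $\eta(2\tau+\Lambda X_{\max})\le1/2$, every $s$ in the frame has

$$p_s\le2\bar p\le8\pi_s.$$

By (8), $\langle p_s,\tilde g_s\rangle\le16$. The normalizing sum of the weights therefore grows by a factor of at most $1+32\eta$ per trial, while no weight decreases. Hence $p_{s+1}\ge p_s-64\eta\bar p$.

Each summand of (3) is thus at least $-64\eta\tau\bar p$, and

$$\hat p_t\ge(1-64\eta\tau J)\bar p=\bar p/2.$$

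So $\tilde p_t=\hat p_t$ on $\mathcal E$. Off $\mathcal E$, we still have $\|\tilde p_t-\hat p_t\|_1\le4\tau$. Because $G_t$ is fixed in advance, (10) gives

$$\mathrm E\sum_tG_t(\mathbf I_t)\ge\mathrm E\sum_t\langle p_t,G_t\rangle-\gamma n-\mathrm EM-4. \tag{11}$$

*4) Regret.* By Jensen's inequality and (8),

$$\mathrm E[\langle p_t,\tilde g_t^2\rangle\mid\mathcal F_t]\le\frac1K\sum_{k,z}\frac{2p_t^{(k)}(z)}{\pi_t^{(k)}(z)}.$$

This is always at most $X_{\max}$. It is at most $16D$ on the $\mathcal F_t$-measurable event $\{p_t\le8\pi_t\}$, which contains $\mathcal E$.

Take expectations in (7), restore the non-data trials at a cost of $\mathrm EM$, and use (11). This gives

$$R_n\le\frac{K\ln N}\eta+16\eta Dn+\gamma n+2\,\mathrm EM+6.$$

Substituting the parameters and (9), and using $J,\ln N\le\Lambda$, proves (4).

*5) A short seed.* Let $R(\omega,G)\in[-n,n]$ be the regret given the seed $\omega$, where $G$ is the table of at most $nKD$ mean rewards. If two tables differ entrywise by at most $\epsilon=1/(3Kn^2)$, the two runs can be coupled to agree except with probability $nK\epsilon$. Their regrets then differ by at most 1.

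Divide the set of tables into cubes of side $\epsilon$. Select one $\delta$-connected network from each cube that contains one. There are at most $(3Kn^2)^{nKD}$ selected networks.

Draw $2^s$ independent seeds, where $2^s$ is a sufficiently large multiple of $n^3KD\ln(3Kn^2)$. By Hoeffding's inequality and a union bound, for some outcome the average of $R(\omega,G)$ over these seeds is within 1 of its mean for every selected $G$. Make this list public and let the new seed be a uniform index into it. The index has $s=O(\Lambda)$ bits, and the regret bound increases by at most 2. ∎

### C. Proof of Proposition 1

Take powers $1+u_k$ with $u_k\in\{0,1\}$, and let $N_0=1$ and $\alpha=7/8$. As in Example 1, a cross gain can be chosen so that it subtracts

$$\psi_d(u)=e(d)+du,\qquad e(d)=-\log_2(2-2^d).$$

For $d\le3/16$ we have $e(d)\le4d/3$. Choose the gains so that the mean rewards are as follows, with $d_t\in\{\frac1{16},\frac18,\frac3{16}\}$.

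| | Channel 1 | Channel 2 |
|---|---|---|
| Link 1 | $\frac58+\frac{u_1}8$ | $\frac18+\frac{u_1}8-\psi_{4\delta}(u_2)\mathbb 1_{\{c_2=2\}}$ |
| Link 2 | $\frac58+\frac{u_2}8+e(d_t)-\psi_{d_t}(u_1)\mathbb 1_{\{c_1=1\}}$ | $\frac18+\frac{u_2}8$ |

These values lie in $[0,1]$, and $\psi_{4\delta}\le10\delta\le1/16$. The two influences are $\delta$ and $d_t/4\ge\delta$.

With both links on channel 1, the rewards sum to $\frac54+\frac{u_2}8+(\frac18-d_t)u_1$. Otherwise they sum to at most $\frac54$. Any trial in which channel 2 is used therefore costs at least $1/16$ in network regret.

Let $R$ be the worst-case regret of the strategy, and let $m=\min\{n,\lceil\sqrt n/\delta\rceil\}$. In the *base* network, $d_t=1/8$ for all $t$. There, link 1 visits channel 2 at most $16R$ times in expectation. Some interval $T$ of length $m$ thus has at most $32Rm/n$ expected visits.

Form two alternatives by setting $d_t=1/16$ on $T$, or $d_t=3/16$ on $T$. Each has one assignment that is optimal in all trials. The two optimal values of $u_1$ differ, and a wrong value during $T$ costs at least $1/32$.

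Consider the view of link 1, including the seed and its private bits, up to the end of $T$. Before $T$, its law is the same in all three networks. During $T$, a reward on channel 1 has the same conditional law in all three. A reward on channel 2 has conditional means that lie in $[\frac1{16},\frac14]$ and differ by at most $10\delta$, which contributes at most $2000\delta^2$ to the divergence. By the chain rule, the divergence from the base law to either alternative is at most $64000\,\delta^2Rm/n$.

If this quantity exceeds $1/8$, then $R=\Omega(\sqrt n/\delta)$. Otherwise both total variation distances are at most $1/4$. In each trial of $T$, the two error probabilities then sum to at least $1/2$, so $R\ge m/128$. ∎

### D. Proof of Theorem 2

*1) The codebook.* Let

$$\theta=\delta\,2^{-\Delta-4},\qquad\epsilon=\theta^2/2,\qquad\Phi=2K^2(\Delta+2)2^{\Delta+2}/\theta^2,$$

$$\beta=\big\lceil\log_2\big(4nK(K+\Phi(P+1))\big)\big\rceil,\qquad w=\big\lceil2\big((2\Delta+4)b+1\big)/\epsilon^2\big\rceil .$$

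Here $b=(P+1)\beta+O(\Lambda)$, with room for the seed of Theorem 1 at any horizon up to $n$.

Within a window, use the inner product $\langle y,y'\rangle=\frac1w\sum_ty_ty'_t$. For a set $U$ of messages, let $\chi(U)$ be the entrywise product of their codewords. Choose the codebook so that

$$|\langle\mathbf 1,\chi(U)\rangle|\le\epsilon\quad\text{whenever }1\le|U|\le2\Delta+4. \tag{12}$$

There are at most $2^{(2\Delta+4)b}$ such sets. A random codebook violates (12) on each with probability at most $2e^{-w\epsilon^2/2}$, so a suitable codebook exists.

By Lemma 1, every list has at most $32/\delta^2$ messages. Hence $|A_k|\le Q^i$ after window $i$, and the messages of Algorithm 2 fit the format.

**Lemma 2.** *There is a set $F$ of at most $\Phi$ messages, determined by the gains and the codebook, for which the following holds with probability at least $1-1/(2n)$. In every window in which the messages sent are distinct and outside $F$:*

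1. *every listed message was either sent or belongs to $F$;*
2. *link $k$ lists the message of every $q$ whose average influence on $k$ is at least $\delta$.*

*Proof:* Fix a window and a receiver $k$, and expand

$$f_t^{(k)}(x)=\sum_{S\subseteq\mathcal N_k\cup\{k\}}a_t(S)\prod_{q\in S}x_q,\qquad|a_t(S)|\le1.$$

Call a set $U$ of at most $\Delta+2$ messages *heavy* if $|\langle a(S),\chi(U)\rangle|\ge\theta$ for some $S$. By (12), the vectors $\chi(U)$ of distinct such sets have inner products at most $\epsilon$ in absolute value. By Lemma 1, there are at most $2^{\Delta+1}\cdot2/\theta^2$ heavy sets. Let $F$ be the union of the heavy sets over all receivers and the at most $2K$ windows. Then $|F|\le\Phi$.

Let the sent messages $m_1,\dots,m_K$ be distinct and outside $F$, and let $x_t$ be the signs played. For any $m\notin F$,

$$\frac1w\sum_tf_t^{(k)}(x_t)\chi_t(m)=\sum_S\big\langle a(S),\,\chi\big(\{m_q:q\in S\}\,\triangle\,\{m\}\big)\big\rangle .$$

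A nonempty set on the right consists of messages outside $F$, so it is not heavy. These terms total at most $2^{\Delta+1}\theta=\delta/8$ in absolute value. The set is empty only if $S=\{q\}$ and $m=m_q$. For $q\neq k$, that term is half the average influence of $q$ on $k$.

Given the past, the rewards in a window are independent. Replacing $f_t^{(k)}(x_t)$ by $g_t^{(k)}$ therefore changes every correlation, for all receivers and windows, by less than $\delta/8$, except with probability at most

$$2K^2\,2^{b+1}e^{-w\delta^2/32}\le1/(2n).$$

The last inequality uses $w\delta^2/32\ge10b$ and $2^b\ge4nK^2$. Both claims follow by comparison with the threshold $\delta/4$. ∎

*2) Agreement.* The set $F$ does not depend on the names. By the choice of $\beta$, with probability at least $1-1/(2n)$, the names are distinct and none is a header or entry of a message in $F$. Assume this event and that of Lemma 2. Because of their headers, the messages sent in every window are distinct and outside $F$.

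If $\ell=K$, each name reaches a new link in each window of Step 2 until all links hold it. If $\ell<K$, the name $r_k$ reaches all links within backbone distance $\ell-1$. These include every $q$ with a backbone arc $(q,k)$.

In Step 3, a listed message containing $r_k$ is outside $F$ and so was really sent. By induction, only the seed $\sigma$ is ever adopted.

While some link lacks $\sigma$, strong connectivity gives an arc $(q,k)$ of average influence at least $\delta$ from a link that holds $\sigma$ to one that does not. If $\ell<K$, take this arc in the backbone. In both cases $r_k\in A_q$, so $k$ adopts $\sigma$. After $K-1$ windows, all links hold it.

*3) Regret.* Except with probability $1/n$, the run agrees with one in which all links are handed $\sigma$ after Step 3. Its regret is therefore at most $2Kw+1$ plus the bound (4).

We have $P\le(33/\delta^2)^{\ell-1}$ and $\beta=O(\Lambda\ell/\delta)$. Since $D\ge3^\Delta$, we also have $\Delta16^\Delta=O(D^3)$. Thus

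$$2Kw=O\big(K\Delta16^\Delta\delta^{-4}P\beta\big)=O\big(KD^3\Lambda(6/\delta)^{2\ell+3}\big).\qquad∎$$

### E. Proof of Theorem 3

Fix an unseeded strategy. Put $j=\lfloor K/2\rfloor$ and $m=\min\{n,\lfloor B^j/32\rfloor\}$, and assume $m\ge1$.

*1) A tree of imitated links.* Consider an infinite rooted tree in which each node of type $k$ has $B$ parents of type $k-1$ (modulo $K$). Every node $v$ has an independent weight $d_v$, uniform on $\{\delta,3\delta\}$. A node of type $k$ runs the strategy of link $k$ with its own random bits. It plays $u_{v,t}\in\{0,1\}$ and receives a binary reward with mean

$$\frac34+2\delta u_{v,t}-\sum_{v'\text{ parent of }v}d_{v'}u_{v',t}\in[0,1]. \tag{13}$$

The action at trial $t$ depends only on ancestors within distance $t$, so the process is well defined.

Write $u_v\in\{0,1\}^m$ for the first $m$ actions of $v$, and $\mu_k$ for their law when $v$ has type $k$. The weight $d_v$ affects only descendants of $v$, so it is independent of $u_v$.

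*2) The random ring.* Draw $d_1,\dots,d_K$ independently and uniformly from $\{\delta,3\delta\}$. For each $k$, simulate $B-1$ independent trees with roots of type $k-1$, and set

$$b_t^{(k)}=\frac34-\sum_{v\text{ one of these roots}}d_vu_{v,t}$$

in (2). These trees receive no input from the real links, so all gains are drawn before play. Since $b_t^{(k)}\in[0,\frac34]$, each direct gain varies by a factor of less than two. Every real link now obeys (13), with one real parent and $B-1$ imitated ones.

Fix $k$ and let $k'=k+j$. We show that the action sequence $u_k$ is nearly independent of $d_k$.

*3) Cutting the ring twice.* Let $\omega_1$ collect the private bits, reward noise and trees of links $k+1,\dots,k'$, and the weights $d_{k+1},\dots,d_{k'-1}$. Define $\omega_2$ in the same way for links $k'+1,\dots,k$. Then $\omega_1,\omega_2,d_k,d_{k'}$ are independent, and there are maps $\varphi_1,\varphi_2$ with

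$$u_{k'}=\varphi_1(d_k,u_k,\omega_1),\qquad u_k=\varphi_2(d_{k'},u_{k'},\omega_2). \tag{14}$$

The output of either map at trial $t$ depends on its input sequence only through earlier trials. By induction on $t$, (14) has exactly one solution. So a given pair of sequences is the outcome if and only if it satisfies both equations.

Put $P_1(u'\mid d,u)=\Pr[\varphi_1(d,u,\omega_1)=u']$, and define $P_2$ likewise. By independence, the law of $(d_k,u_k,d_{k'},u_{k'})$ in the ring is

$$\rho(d,u,d',u')=\tfrac14\,P_1(u'\mid d,u)\,P_2(u\mid d',u'). \tag{15}$$

*4) Information across each half.* In a tree with root $o$ of type $k'$, let $v$ be any of the $B^j$ ancestors at distance $j$. The path from $v$ to $o$, with the subtrees attached to it, is a copy of the first half of the ring. Hence $(d_v,u_v,u_o)$ has law

$$\tfrac12\,\mu_k(u)\,P_1(u'\mid d,u).$$

The pairs $(d_v,u_v)$ come from disjoint subtrees and are independent. By superadditivity, $B^j\,I(d_v,u_v;u_o)\le H(u_o)\le m\ln2$. Pinsker's inequality gives

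$$\mathrm{TV}\Big(\tfrac12\mu_k(u)P_1(u'\mid d,u),\ \tfrac12\mu_k(u)\mu_{k'}(u')\Big)\le\sqrt{\frac{m\ln2}{2B^j}}\le\frac18. \tag{16}$$

The second half has length $K-j\ge j$, so the analogous bound holds for $P_2$.

*5) Closing the ring.* Let $\rho_0(d,u,d',u')=\frac14\mu_k(u)\mu_{k'}(u')$. On its support, define

$$\lambda_1=\frac{P_1(u'\mid d,u)}{\mu_{k'}(u')},\qquad\lambda_2=\frac{P_2(u\mid d',u')}{\mu_k(u)}.$$

By (15), $\rho=\lambda_1\lambda_2\rho_0$ there. By (16), $\mathrm E_{\rho_0}(1-\lambda_i)_+\le1/8$ for $i=1,2$.

For $a,b\ge0$ we have $(1-ab)_+\le(1-a)_++(1-b)_+$. Since $\rho$ and $\rho_0$ are both probability distributions,

$$\mathrm{TV}(\rho,\rho_0)=\mathrm E_{\rho_0}(1-\lambda_1\lambda_2)_+\le\frac14.$$

*6) Regret.* Under $\rho_0$, the sequence $u_k$ is independent of $d_k$, so each of its entries is wrong with probability $1/2$. In the ring, link $k$ therefore errs with probability at least $1/4$ in each of the first $m$ trials. This holds for every $k$.

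Each error costs $\delta/K$, and no trial contributes negative regret. The regret averaged over the random ring is thus at least $\delta m/4$, so some realization of the gains satisfies (6).

If there is a seed of $s$ bits, one of its values has probability at least $2^{-s}$. Apply the construction to the strategy with that value fixed. The other values contribute nonnegative regret. ∎
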